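# Optimal Median Coresets for Arbitrary and Unknown Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coresets for the cost $\sum_{p\in P}\|p-c\|$ of a set $P\subset\mathbb R^d$ when $d\ge2$ is fixed and the norm is arbitrary. For the Euclidean norm the optimal size is $\tilde\Theta(\varepsilon^{-d/(d+1)})$. We show that for the hardest norm it is $\tilde\Theta(\varepsilon^{-2d(d-1)/(d^2+2d-2)})$. If the norm is revealed only with the query, it is $\tilde\Theta(\varepsilon^{-\max\{2d/5,\,(d-1)/2\}})$. The upper bounds use input points, and the lower bounds allow arbitrary points.

## 1. Introduction

A coreset replaces a large data set by a few weighted points that give nearly the same answer to every query. Coresets of separate data sets can be merged, which makes them a standard tool in streaming and distributed computation. The main question about them is how many points they need.

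The geometric median is among the simplest problems for which this question is difficult. Let $f$ be a norm on $\mathbb R^d$ and let $P$ be a finite set with positive weights $\mu_p$. A set $S$ with positive weights $\nu_p$ is an *$\varepsilon$-coreset for $f$* if, for all $c\in\mathbb R^d$,

$$\Big|\sum_{p\in P}\mu_pf(p-c)-\sum_{p\in S}\nu_pf(p-c)\Big|\le\varepsilon\sum_{p\in P}\mu_pf(p-c).\tag{1}$$

We call $S$ *universal* if (1) holds for all norms at once.

For the Euclidean norm, Braverman et al. (2022) showed that low dimension allows fewer than $\varepsilon^{-2}$ points. Huang et al. (2023) obtained $\tilde O(\sqrt d/\varepsilon)$. Afshani & Schwiegelshohn (2024) then proved that $\tilde\Theta(\varepsilon^{-d/(d+1)})$ is the right bound for subsets of the input in fixed dimension.

Both halves of their proof use properties of the Euclidean norm. The upper bound expands the distance in a Taylor series, and the lower bound expresses it as a measure of separating hyperplanes. A general norm allows neither step. So does the exponent belong to the dimension or to the norm? And does one need to know the norm when the data is summarized?

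### 1.1. Our Contribution

We answer both questions in every fixed dimension $d\ge2$. Put

$$\gamma=\frac{2d(d-1)}{d^2+2d-2},\qquad \gamma^*=\max\Big\{\frac{2d}5,\frac{d-1}2\Big\}.$$

**Theorem 1.1.** *For every norm $f$ on $\mathbb R^d$ and $0<\varepsilon<1/2$, every weighted set $P$ has an $\varepsilon$-coreset $S\subseteq P$ for $f$ of size $\tilde O(\varepsilon^{-\gamma})$, where the hidden factors do not depend on $f$. Conversely, there is a norm such that, for every small $\varepsilon$, some $P$ requires $\tilde\Omega(\varepsilon^{-\gamma})$ coreset points, even if they may lie outside $P$.*

**Theorem 1.2.** *For $0<\varepsilon<1/2$, every weighted set $P\subset\mathbb R^d$ has a universal $\varepsilon$-coreset $S\subseteq P$ of size $\tilde O(\varepsilon^{-\gamma^*})$. For every small $\varepsilon$, some $P$ requires $\tilde\Omega(\varepsilon^{-\gamma^*})$ points, even if they may lie outside $P$.*

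The exponents of $1/\varepsilon$ compare as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Euclidean norm | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |
| Hardest norm | 2/3 | 12/13 | 12/11 | 40/33 | 30/23 |
| All norms at once | 4/5 | 6/5 | 8/5 | 2 | 5/2 |

Thus the Euclidean norm is a hardest norm in the plane and in no higher dimension. Every norm has coresets of size sublinear in $1/\varepsilon$ exactly when $d\le3$. Not knowing the norm always costs a polynomial factor.

### 1.2. Related Work

Langberg & Schulman (2010) constructed clustering coresets of size polynomial in $1/\varepsilon$ for any given norm. The best bound we know in the literature for a general norm in fixed dimension is $\tilde O(\varepsilon^{-2})$. It follows, for example, from the coresets for doubling metrics of Cohen-Addad et al. (2021).

For norms that embed isometrically in $L_1$, it suffices to preserve sums of distances to hyperplanes. This is the problem of approximating zonoids by zonotopes, where the optimal size is $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ (Bourgain et al., 1989; Matoušek, 1996; Li et al., 2023). Every planar norm embeds in $L_1$, so the case $d=2$ of Theorem 1.2 is essentially contained in these works. For $d\ge5$, the exponent in Theorem 1.2 is that of the metric entropy of convex bodies (Bronshtein, 1976), and the argument is comparatively routine. The main new content is Theorem 1.1 and the cases $d=3,4$ of Theorem 1.2.

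### 1.3. Notations

We write $|x|$ for the Euclidean norm, to which all Lipschitz constants refer. For a function $g$, let $g_c(p)=g(p-c)$. We identify weighted sets with measures, and write $\mu(g)=\int g\,d\mu$ and $\|\mu\|=\mu(1)$. For a finite set $X$ and a subspace $V\subseteq\mathbb R^X$, $\operatorname{dist}(g,V)$ is the Euclidean distance from $(g(p))_{p\in X}$ to $V$.

All constants depend only on $d$, and $\log$ has base two. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $1/\varepsilon$, or in the current number $N$ of points. We set

$$\alpha=\frac1d+\frac1{2(d-1)},\qquad\text{so that}\qquad \frac1\gamma=\frac12+\alpha .$$

### 1.4. Organization and a Summary of Our Techniques

Like Afshani & Schwiegelshohn (2024), we repeatedly remove a fraction of the points while preserving a large space of functions exactly. Section 2 finds this space using convexity in place of smoothness. First, we group the points so that many convex functions are nearly affine on most groups. This combines the reweighting method of Chazelle & Welzl (1989) with the map $p\mapsto p+\nabla F(p)$ of Minty (1962). Preserving affine functions on groups is an idea used by Matoušek (1996).

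Second, we show that every norm has a convex approximation with few significant Fourier coefficients. It is the logarithmic Laplace transform of the dual ball, familiar from Klartag (2006) and Bubeck & Eldan (2015). We bound the number of coefficients by the volume of a thin shell around the dual sphere. This resembles the reciprocity between caps of a convex body and of its polar in Arya et al. (2020).

Section 3 builds the coresets by partial coloring. Section 4 proves the lower bounds by adding narrow bumps to the Euclidean norm and counting the inputs that can be told apart. The combination of harmonic analysis and counting is in the spirit of Bourgain et al. (1989) and Li et al. (2023).

## 2. Minimizing the Distance to a Subspace

On $n$ points, two functions that differ by at most $\delta$ can have squared distance $n\delta^2$. For convex functions, most of this can be absorbed by a subspace.

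**Lemma 2.1.** *Let $X\subset[-1,1]^d$ have $n\ge1$ points, let $\mathcal G$ be a finite family of convex 1-Lipschitz functions on $\mathbb R^d$, let $s\ge1$ be an integer, and let $\delta>0$. There is a subspace $V\subseteq\mathbb R^X$ of dimension at most $n/s$ such that all $g,g'\in\mathcal G$ with $|g-g'|\le\delta$ on $X$ satisfy*

$$\operatorname{dist}(g-g',V)^2=O\big(s^2\delta\,n^{1-2/d}\log 2n+s\,\delta^2\log 2|\mathcal G|\big).$$

*Proof.* Fix a subgradient $\nabla g(p)$ for each $g$ and $p$. We form $\lfloor n/t\rfloor$ disjoint groups of $t=(d+1)s$ points. For a group $G$ with an arbitrary base point $q\in G$, put

$$e_g(G)=\sum_{p\in G}\big(g(p)-g(q)-\langle\nabla g(q),p-q\rangle\big),\qquad \ell_g(G)=\min\{1,e_g(G)/\delta\}.$$

By convexity, the summand for $p$ lies between $0$ and $\langle\nabla g(p)-\nabla g(q),p-q\rangle$.

Each $g$ starts with weight 1, and its weight is multiplied by $2^{\ell_g(G)}$ whenever a group $G$ is formed. Suppose $i$ groups remain to be formed, so at least $it$ points are unused. Let $\pi_g$ be the current weights, normalized to sum to 1, and let $v(p)=\sum_g\pi_g\nabla g(p)$. The points $p+v(p)$ lie in $[-2,2]^d$. Divide this cube into $\lfloor i^{1/d}\rfloor^d$ equal cubes. One of them contains the images of $t$ unused points, and these form the next group $G$. Since $4\langle a,b\rangle\le|a+b|^2$,

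$$\sum_g\pi_g e_g(G)\le\sum_{p\in G}\langle v(p)-v(q),p-q\rangle=O(t\,i^{-2/d}).$$

As $2^\ell\le1+\ell$ on $[0,1]$, the total weight grows by a factor $1+O(t\,i^{-2/d}/\delta)$. Comparing the final weight of one function with the final total gives, for every $g$,

$$\sum_G\ell_g(G)\le\log|\mathcal G|+O(t\,\delta^{-1}n^{1-2/d}\log 2n).\tag{2}$$

Let $V$ consist of the functions that are affine on each group and zero on the leftover points. Its dimension is at most $n/s$. On a group $G$, the squared distance from $g-g'$ to the affine functions is at most

$$\min\{t\delta^2,(e_g(G)+e_{g'}(G))^2\}\le 2t\delta^2(\ell_g(G)+\ell_{g'}(G)).$$

The leftover points contribute at most $t\delta^2$. Summing and using (2) proves the lemma. $\square$

We will compare a norm with the following approximation. Let $A=\{x:1\le|x|\le4\sqrt d\}$.

**Lemma 2.2.** *Let $f$ be a 1-Lipschitz norm and $0<\eta\le1/2$. There are a convex 1-Lipschitz function $L$ on $\mathbb R^d$ and a real trigonometric polynomial $T$ with $O(\eta^{1-d}\log^{2d}(1/\eta))$ frequencies such that, on $A$,*

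$$|f-L|=O(\eta\log(1/\eta))\qquad\text{and}\qquad|L-T|\le\eta^2.$$

*Proof.* Write $f(x)=\max_{y\in K}\langle x,y\rangle$, where the dual ball $K$ lies in the Euclidean unit ball. Define

$$L(x)=\eta\ln\Big(\frac1{\operatorname{vol}K}\int_Ke^{\langle x,y\rangle/\eta}dy\Big).$$

Let $Y_x\in K$ be random with density proportional to $e^{\langle x,y\rangle/\eta}$. Then $\nabla L(x)=\mathbb EY_x\in K$ and $\nabla^2L(x)=\operatorname{Cov}(Y_x)/\eta$. Hence $L$ is convex and 1-Lipschitz.

**The error of $L$.** Fix $x$, choose $y_0\in K$ with $\langle x,y_0\rangle=f(x)$, and let $Z(t)=\int_Ke^{t\langle x,y-y_0\rangle}dy$. The function $t^dZ(t)=\int_{t(K-y_0)}e^{\langle x,w\rangle}dw$ is nondecreasing in $t>0$. Comparing $t=1$ with $t=1/\eta$ gives

$$0\le f(x)-L(x)\le d\eta\ln(1/\eta)+2\eta|x|,$$

which is the first claim. The logarithmic derivative at $t=1/\eta$ gives an inequality of Kalai & Vempala (2006):

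$$f(x)-\langle x,\nabla L(x)\rangle\le d\eta.\tag{3}$$

**A volume bound.** Let $H(x)=I+\operatorname{Cov}(Y_x)/\eta^2$ and $A'=\{x:1/2\le|x|\le4\sqrt d+1\}$. The map $x\mapsto\eta x+\nabla L(x)$ is injective, being the gradient of a strictly convex function, and its derivative is $\eta H(x)$. For $x\in A'$, (3) places $\nabla L(x)\in K$ within $2d\eta$ of a supporting hyperplane of $K$. So the image of $A'$ lies within $O(\eta)$ of $\partial K$ and has volume $O(\eta)$. Therefore

$$\int_{A'}\det H(x)\,dx=O(\eta^{1-d}).\tag{4}$$

**Local regularity.** For $z\in\mathbb C^d$, put $\|z\|_x=|H(x)^{1/2}z|\ge|z|$. There is a constant $0<r_0\le1$ such that, for $x\in A$:

(a) $z\mapsto L(x+z)$ extends holomorphically to $\|z\|_x<r_0$ and is $O(1)$ there;

(b) $\frac12H(x)\preceq H(x+z)\preceq2H(x)$ for real $z$ with $\|z\|_x<r_0$.

To see this, we use Borell's moment inequality: an affine function $W$ of a log-concave random vector satisfies $(\mathbb E|W|^j)^{1/j}=O(j)(\mathbb E|W|^2)^{1/2}$ (Borell, 1974). Apply it to the real and imaginary parts of $U=z^{\mathsf T}(Y_x-\mathbb EY_x)/\eta$, for which $\mathbb E|U|^2\le\|z\|_x^2$. Summing the exponential series gives $(\mathbb E|e^U-1|^2)^{1/2}=O(r_0)$ when $r_0$ is small. Now (a) follows from

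$$L(x+z)=L(x)+z^{\mathsf T}\mathbb EY_x+\eta\ln\mathbb Ee^U.$$

For real $z$, the law of $Y_{x+z}$ has density $e^U/\mathbb Ee^U$ relative to that of $Y_x$. This density is within $O(r_0)$ of 1 in $L^2$. Let $W$ be a centered linear function of $Y_x$ with variance 1. By Cauchy–Schwarz and $\mathbb EW^4=O(1)$, the change of law alters its first two moments by $O(r_0)$. This proves (b).

**A cover by ellipsoids.** Let $r=r_0/8$ and $E(x)=\{x+z:z\in\mathbb R^d,\ \|z\|_x\le r\}$. Ellipsoids are dilated about their centers. Choose a maximal family of pairwise disjoint ellipsoids $E_i=E(x_i)$ with $x_i\in A$.

By (b), if $x,x'\in A$ and $4E(x)$ meets $4E(x')$, then $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within a factor 2. Maximality thus implies that the sets $3E_i$ cover $A$. Moreover, if $4E_j$ meets $4E_i$, then $E_j\subseteq14E_i$ and $\operatorname{vol}E_j\ge2^{-d}\operatorname{vol}E_i$. So each $4E_i$ meets only $O(1)$ others.

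Put $D_i=(\det H(x_i))^{1/2}$. Since $\operatorname{vol}E_i=\Theta(1/D_i)$ and $4E_i\subseteq A'$, (b) and (4) give

$$\sum_iD_i=O\Big(\sum_i\int_{E_i}\det H\Big)=O(\eta^{1-d}).\tag{5}$$

**The frequencies.** Call a function *Gevrey* if, for all $j$, its partial derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$ for a constant $C$. This class is closed under products of boundedly many factors and under affine substitutions with bounded linear part. It contains a cutoff $\psi$ that equals 1 on the ball of radius 3 and is supported in the ball of radius 4. Define

$$\psi_i(x)=\psi\big(H(x_i)^{1/2}(x-x_i)/r\big),\qquad L_i=L\,\psi_i\prod_{j<i}(1-\psi_j).$$

Then $\sum_iL_i=L$ on $A$. In the coordinates $H(x_i)^{1/2}(x-x_i)/r$, the function $L_i$ is Gevrey with a uniform constant. Indeed, (a) and Cauchy's estimates control the derivatives of $L$ on $4E_i$, and only $O(1)$ cutoffs, all on comparable ellipsoids, are nonzero there. Integrating by parts $j$ times and optimizing $j$ gives

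$$|\widehat{L_i}(\xi)|\le O(1)\exp\big(-\Omega(|H(x_i)^{-1/2}\xi|^{1/2})\big).$$

Expand $L_i$ in a Fourier series on a fixed cube containing $A'$. For $R\ge1$, the ellipsoid $|H(x_i)^{-1/2}\xi|\le R$ has all semiaxes at least 1, so it contains $O(R^dD_i)$ points of the frequency lattice. Summing over dyadic shells, the terms outside it contribute $O(D_ie^{-\Omega(\sqrt R)})$ uniformly. Take $R=C\log^2(1/\eta)$ with $C$ large, and let $T$ be the sum of the truncated series. By (5), it has the required error and number of frequencies. $\square$

Call $c$ *well placed* for a cube $Q$ of side $r$ if $r\le|p-c|\le4\sqrt d\,r$ for all $p\in Q$.

**Lemma 2.3.** *Let $f$ be a 1-Lipschitz norm, let $X$ be a nonempty set of at most $k$ points in a cube $Q$ of side $r$, and let $s\ge1$ be an integer. There is a subspace $V\subseteq\mathbb R^X$ of dimension at most $k/s$ such that, for every well placed $c$,*

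$$\operatorname{dist}(f_c,V)\le O(rk^{1/2-\alpha})\,(s\log 2k)^{O(1)}.$$

*Proof.* By translation and homogeneity, assume that $Q$ is the unit cube. Define $\eta$ by $\eta^{1-d}=k/(Cs\log^{2d}2k)$, with $C$ large. If $\eta>1/2$, then $k=O(s\log^{2d}2k)$ and $V=\{0\}$ suffices.

Otherwise take $L$ and $T$ from Lemma 2.2. Translation does not change frequencies, so the translates of $T$ span a space $V_1$ of dimension at most $k/2s$. Choose an $\eta^2$-net of the well placed centers, of size $\eta^{-O(1)}$. Apply Lemma 2.1 to the functions $f_c$ and $L_c$ with $c$ in the net, with parameters $2s$ and $\delta=O(\eta\log(1/\eta))$. Call the resulting space $V_2$.

Write $f_c=(f_c-L_c)+(L_c-T_c)+T_c$. Including the error of rounding $c$ to the net, we get

$$\operatorname{dist}(f_c,V_1+V_2)^2\le O(\eta k^{1-2/d}+\eta^2+k\eta^4)\,(s\log2k)^{O(1)}.$$

Up to factors of the permitted size, $\eta=k^{-1/(d-1)}$. So each of the three terms is at most $k^{1-2\alpha}$, up to such factors. $\square$

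## 3. Building the Coresets

We first remove an eighth of the points of a bounded input with small additive error. We then iterate and pass to multiplicative error.

### 3.1. A Base Coreset

Let $\mu$ be a probability measure on $N$ points of $[-1,1]^d$, with $N$ larger than a suitable constant. Let $X$ be its $\lceil N/2\rceil$ lightest points, each of which has weight at most $2/N$. A *base coreset* is a probability measure supported on at most $7N/8$ of the input points. We use the following theorem, with its rounding parameter sent to zero by compactness.

**Theorem 3.1** (Lovett & Meka, 2015). *Let $v_1,\dots,v_M\in\mathbb R^n$ and $t_1,\dots,t_M\ge0$ satisfy $\sum_je^{-t_j^2/16}\le n/16$. There is $x\in[-1,1]^n$ with at least $n/2$ coordinates equal to $\pm1$ and $|\langle x,v_j\rangle|\le t_j|v_j|$ for all $j$.*

**Corollary 3.2.** *Let $V\subseteq\mathbb R^X$ have dimension at most $N/100$, and let $\mathcal R_1,\dots,\mathcal R_J$ be finite nonempty families of functions. There is a base coreset $\nu$ such that $\nu-\mu$ is supported on $X$ and, for all $j$ and $g\in\mathcal R_j$,*

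$$|(\nu-\mu)(g)|\le\frac8N\operatorname{dist}(g,V)\sqrt{\ln(J|\mathcal R_j|)}.$$

*Proof.* Use threshold $0$ for the vectors $(\mu_pv(p))_{p\in X}$, where $v$ runs through a basis of $V$ and the constant function 1. For $g\in\mathcal R_j$, let $g^\perp$ be its component orthogonal to $V$, and use threshold $4\sqrt{\ln(J|\mathcal R_j|)}$ for $(\mu_pg^\perp(p))_{p\in X}$. The sum in Theorem 3.1 is at most $N/100+2\le|X|/16$. After negating $x$ if necessary, at least $N/8$ of its coordinates equal $-1$. Put $\nu_p=(1+x_p)\mu_p$ on $X$ and leave the other weights unchanged. $\square$

#### 3.1.1. A fixed norm

**Lemma 3.3.** *For every 1-Lipschitz norm $f$ there is a base coreset $\nu$ with $|(\nu-\mu)(f_c)|=\tilde O(N^{-1/\gamma})(1+|c|)$ for all $c$.*

*Proof.* Consider the half-open dyadic cubes $Q$ that meet $X$ and have side $r\in[N^{-2},2N^2]$. Put

$$k_Q=|X\cap Q|+N\min\{r,1\}^d.$$

These numbers sum to $O(N)$ for each of the $O(\log N)$ side lengths. Apply Lemma 2.3 to every $X\cap Q$, with $k=k_Q$ and $s=\lceil C\log N\rceil$. Extend the resulting spaces by zero to $X$, and let $V$ be their sum. For large $C$ we have $\dim V\le N/100$.

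We claim that

$$rk_Q^{1/2-\alpha}=O\big(\max\{1,r\}N^{1/2-\alpha}\big).\tag{6}$$

If $\alpha\le1/2$, this follows from $k_Q\le2N$. Otherwise it follows from $k_Q\ge N\min\{r,1\}^d$ and $1+d(1/2-\alpha)=\frac{d(d-2)}{2(d-1)}\ge0$.

Fix $c$ with $|c|\le N^2$. Let $B_r$ be the union of the dyadic cube of side $r$ containing $c$ and its $3^d-1$ neighbors. The set $B_{2r}\setminus B_r$ consists of $O(1)$ dyadic cubes of side $r$, and $c$ is well placed for each of them. Such a cube can meet $X$ only if $r\le|c|+\sqrt d$. Hence $X$ is partitioned among $O(\log N)$ of these cubes and an innermost set $B_r$ on which $f_c=O(N^{-2})$. By (6),

$$\operatorname{dist}(f_c,V)=\tilde O(N^{1/2-\alpha})(1+|c|).$$

Apply Corollary 3.2 to the functions $f_c$ with $c$ in an $N^{-2}$-net of the ball $|c|\le N^2$. Since $1/\gamma=1/2+\alpha<2$, the bound follows throughout that ball. For $|c|>N^2$, the measures have equal mass and $f_c$ varies by $O(1)$ on the cube. The error is then $O(1)=O(N^{-2}|c|)$. $\square$

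#### 3.1.2. All norms at once

**Lemma 3.4.** *There is a base coreset $\nu$ with $|(\nu-\mu)(f_c)|=\tilde O(N^{-1/\gamma^*})(1+f(c))$ for all 1-Lipschitz norms $f$ and all $c$.*

*Proof.* First let $d\ge3$, and let $\mathcal F$ be the class of all functions $f_c/(1+f(c))$. They are convex and 1-Lipschitz, with values in $[0,\sqrt d]$ on the cube. By John's theorem, $f(x)=f'(Mx)$ for a matrix $M$ and a norm with $|x|/\sqrt d\le f'(x)\le|x|$. In particular $|Mx|\le\sqrt d\,f(x)$. Each member of $\mathcal F$ therefore has the form $f'(M'p-c')$ with $M'$ and $c'$ bounded.

Bronshtein (1976) proved that the convex bodies in the unit ball have a Hausdorff $\delta$-net of logarithmic size $O(\delta^{-(d-1)/2})$. Apply this to the dual balls of the norms $f'$, and discretize $M'$ and $c'$. It follows that $\mathcal F$ has $\delta$-nets, in the supremum norm on the cube, whose logarithmic size is of the same order.

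Let $\mathcal G_j\subset\mathcal F$ be such a net at scale $\delta_j=2^{-j}\sqrt d$, for $1\le j\le J=\lceil2\log N\rceil$, and let $\mathcal G_0=\{0\}$. Define

$$\mathcal R_j=\{g-g':g\in\mathcal G_j,\ g'\in\mathcal G_{j-1},\ |g-g'|\le3\delta_j\text{ on }X\}.$$

Up to an error $O(N^{-2})$, each member of $\mathcal F$ is a sum of one function from each $\mathcal R_j$. Apply Lemma 2.1 to each $\mathcal G_j\cup\mathcal G_{j-1}$, with $s=100J$ and tolerance $3\delta_j$. Then apply Corollary 3.2 to the sum $V$ of these spaces.

Write $\delta=\delta_j$. The error on a member of $\mathcal R_j$ is bounded by each of

$$6\delta,\qquad\tilde O\big(N^{-1/2}\delta^{(5-d)/4}\big),\qquad\tilde O\big(N^{-1/2-1/d}\delta^{(3-d)/4}+N^{-1}\delta^{(3-d)/2}\big).$$

The first bound is trivial. The second uses that the distance to $V$ is at most $3\delta\sqrt N$, and the third uses Lemma 2.1.

For $d=3,4$, use the second bound when $\delta\le N^{-2/d}$ and the third otherwise. Both give $\tilde O(N^{-5/(2d)})$. For $d\ge5$, use the first bound when $\delta\le N^{-2/(d-1)}$ and the second otherwise. Both give $\tilde O(N^{-2/(d-1)})$. Summing over $j$ completes this case.

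Now let $d=2$. Symmetric convex polygons are sums of segments, so every planar norm has the form $f(x)=\int|\langle u,x\rangle|\,d\rho(u)$ for a positive measure $\rho$ on the unit circle. Averaging over unit vectors $x$ shows that $\|\rho\|\le\pi/2$. It therefore suffices to handle the functions $|\langle u,p\rangle-t|$.

Those with $|t|>\sqrt2$ are affine on the square. The others have an $O(N^{-1/2})$-net $\mathcal G_0$ of size at most $N/400$, and an $N^{-2}$-net $\mathcal G_1$ of polynomial size. Let $V$ be spanned by the affine functions, by $\mathcal G_0$, and by the space of Lemma 2.1 for $\mathcal G_0\cup\mathcal G_1$ with $s=400$ and $\delta=O(N^{-1/2})$. Every member of $\mathcal G_1$ is within $\tilde O(N^{-1/4})$ of $V$. Corollary 3.2, applied to $\mathcal G_1$ and the coordinate functions, gives error $\tilde O(N^{-5/4})$. $\square$

### 3.2. A General Coreset

We prove both upper bounds together. Inputs with at most $d$ points are kept as they are. In the universal case we may assume that the input affinely spans $\mathbb R^d$. Otherwise, perturb its points and let the perturbation tend to zero. Letting $c\to\infty$ in (1) shows that the coreset weights stay bounded. Along a subsequence the same points are selected and their weights converge, and (1) passes to the limit for each $f$ and $c$.

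**Normalization.** Let the input $\mu$ have mass 1 and centroid 0. We arrange that every norm under consideration is 1-Lipschitz and that

$$\int|p|\,d\mu=O(1),\qquad\mu(f_0)=\Omega(1).$$

For a fixed norm, choose coordinates with $|x|/\sqrt d\le f(x)\le|x|$, and dilate the input so that $\int|p|\,d\mu=1$.

In the universal case, use John's theorem to choose coordinates with $|u|/\sqrt d\le\int|\langle u,p\rangle|\,d\mu\le|u|$ for all $u$. Then $\int|p|\,d\mu\le d$. Scale each norm to have Lipschitz constant exactly 1. Its dual ball then contains a unit vector, so $\mu(f_0)\ge1/\sqrt d$.

In both cases, Jensen's inequality and the triangle inequality give

$$\mu(f_c)\ge\max\{f(c),\mu(f_0)-f(c)\}=\Omega(1+f(c)).\tag{7}$$

**Bounded pieces.** Let $\mu'$ be any weighted set in $[-R,R]^d$. Rescale it and apply Lemma 3.3, or Lemma 3.4, until at most $M$ points remain. The sizes decrease at least geometrically, so the error factors sum to $\tilde O(M^{-1/\gamma})$, or $\tilde O(M^{-1/\gamma^*})$. For the fixed norm, $|c|\le\sqrt d\,f(c)$. With $M=\tilde O(\varepsilon^{-\gamma})$, or $M=\tilde O(\varepsilon^{-\gamma^*})$, we obtain a weighted subset $\nu'$ of the same mass with

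$$|(\nu'-\mu')(f_c)|\le\varepsilon\|\mu'\|(R+f(c)).\tag{8}$$

**The multiplicative error.** As in Chen (2009), split the input into the unit ball and the rings $2^{j-1}<|p|\le2^j$, for $1\le j\le\lceil\log(1/\varepsilon)\rceil$. Apply (8) to each piece. Since $\int|p|\,d\mu=O(1)$, the total error is $O(\varepsilon)(1+f(c))$.

The remaining part $\mu_\infty$ lies in $|p|>1/\varepsilon$. Move each of its points $p$ to $p/|p|$ and multiply its weight by $|p|$. The new measure has mass $O(1)$, and we apply (8) to it with $c=0$. For each direction selected with weight $w$, keep one point $p$ of $\mu_\infty$ in that direction, with weight $w/|p|$. Call the result $\nu_\infty$.

By homogeneity, $|(\nu_\infty-\mu_\infty)(f_0)|=O(\varepsilon)$. Both measures have mass $O(\varepsilon)$, and $|f_c-f_0|\le f(c)$. So this part also has error $O(\varepsilon)(1+f(c))$.

By (7), the union of the pieces is an $O(\varepsilon)$-coreset of size $O(M\log(1/\varepsilon))$. Rescaling $\varepsilon$ proves the upper bounds in Theorems 1.1 and 1.2.

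## 4. Lower Bounds

### 4.1. An Overview of the Technique

A small coreset has a short description, so it suffices to find many inputs that the queries can tell apart. Let $\mathcal N$ be a family of norms with $f(x)=\Theta(|x|)$ uniformly. Let $\Sigma$ be a finite family of complex measures with $\int(1+|p|)\,d|\sigma|=O(1)$. Call $\Sigma$ *$\Delta$-separated* if any two distinct members admit $f\in\mathcal N$ and $c$ with

$$|(\sigma-\sigma')(f_c)|\ge\Delta(1+|c|).$$

**Lemma 4.1.** *Let $\Sigma$ be $\Delta$-separated, with $\Delta<1$, and let $\varepsilon$ be a sufficiently small constant multiple of $\Delta$. If every weighted set has an $\varepsilon$-coreset of $n$ arbitrary points that is valid for all $f\in\mathcal N$, then $n\log(2n/\Delta)=\Omega(\log|\Sigma|)$.*

*Proof.* Write $\sigma=\sum_{l=0}^3i^l\sigma_l$ with $0\le\sigma_l\le|\sigma|$. Truncate $\sigma_l$ to a large ball and round it to a fine grid. This gives a weighted set whose costs differ from those of $\sigma_l$ by at most $\varepsilon(1+|c|)$.

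A coreset $\nu$ of this set satisfies $\nu(f_c)=O(1+|c|)$. Taking $c=0$ and $c\to\infty$ shows that the vectors $(\nu_pp,\nu_p)\in\mathbb R^{d+1}$ are bounded. Since $\nu(f_c)=\sum_pf(\nu_pp-\nu_pc)$, rounding their coordinates to multiples of $\varepsilon/n$ changes this expression by $O(\varepsilon)(1+|c|)$.

Thus $O(n\log(2n/\varepsilon))$ bits determine every $\sigma(f_c)$ up to $O(\varepsilon)(1+|c|)$. Distinct members of $\Sigma$ must receive distinct descriptions. $\square$

We take our measures from codes. Any set containing at least half of $\{\pm n^{-1/2}\}^n$ contains $2^{\Omega(n)}$ vectors that pairwise differ in at least $n/4$ coordinates, and so have distance at least 1. This follows by greedy selection, because a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of the cube. We call such a collection a *code*.

Write $m=d-1$ and $x=(y,t)\in\mathbb R^m\times\mathbb R$. Let $\phi(x)=\phi_1(y)\phi_2(t)$, where both factors are real, even Schwartz functions of $L^2$ norm 1. We require $\widehat{\phi_2}$ to be supported in $[-1/4,1/4]$, and $\widehat{\phi_1}$ in the centered ball of radius $\rho\le1/4$. The constant $\rho$ is chosen in Lemma 4.3, after $\phi_2$ has been fixed.

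For $\xi\in\mathbb Z^d$, put $\phi_\xi(x)=\phi(x)e^{i\langle\xi,x\rangle}$. For a finitely supported vector $s=(s_\xi)$, let $\sigma_s$ have density $\sum_\xi s_\xi\phi_\xi$. Finally, put $\omega(x)=(1+|x|)^{-10d}$.

Parseval's identity on each period cube, together with the decay of $\phi$, gives $\int|\sum s_\xi\phi_\xi|^2/\omega=O(|s|^2)$. By Cauchy–Schwarz, $\int(1+|x|)\,d|\sigma_s|=O(|s|)$. By duality, every function $D\in L^2(\omega)$ satisfies

$$\sum_\xi\Big|\int D\,\overline{\phi_\xi}\Big|^2=O\Big(\int|D|^2\omega\Big).\tag{9}$$

For a real, even, continuous function $g$ of at most linear growth, define the real numbers

$$a_g(\xi)=\int g(x)\chi(x)e^{-i\langle\xi,x\rangle}dx,\qquad\text{where }\chi=\phi*\phi.$$

The integral $\int\phi_{\xi'}(c-z)\overline{\phi_\xi(c)}\,dc$ vanishes for $\xi\ne\xi'$, because the Fourier supports are disjoint. For $\xi=\xi'$ it equals $\chi(z)e^{-i\langle\xi,z\rangle}$. Hence $\int\sigma_s(g_c)\overline{\phi_\xi(c)}\,dc=s_\xi a_g(\xi)$, and (9) yields

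$$\int|\sigma_s(g_c)|^2\omega(c)\,dc=\Omega\Big(\sum_\xi|s_\xi|^2a_g(\xi)^2\Big).\tag{10}$$

We therefore look for norms with many large coefficients $a_f(\xi)$.

### 4.2. Perturbing the Euclidean Norm

Let $\kappa\le1/8$ be the reciprocal of an integer. Divide $[-1,1]^m$ into cells of side $\kappa$. A *selection* consists of one point from each cell. For $u\in[-1,1]^m$, define

$$b_u(y,t)=|t|\max\{0,\kappa^2-|y/t-u|^2\},\qquad b_u(y,0)=0.$$

**Lemma 4.2.** *There is a constant $C_0$ such that, for every $\kappa$, every selection $U$ and every $\theta\in[0,1]^U$, the function $C_0|x|+\sum_{u\in U}\theta_ub_u(x)$ is a norm and is $\Theta(|x|)$.*

*Proof.* Apart from the origin, the support of $b_u$ lies in the open double cone $|y|<(\sqrt m+1)|t|$. On each half of this cone, $b_u=\max\{0,\tilde b_u\}$, where $\tilde b_u$ is $-|y|^2/|t|$ plus a linear function. The Hessian of $\tilde b_u$ annihilates $x$ and has norm $O(1/|x|)$. The Hessian of $|x|$ acts as $1/|x|$ on $x^\perp$. So for a constant $C$, the function $C|x|+b_u$ is locally convex away from the origin.

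Near any nonzero point, only $O(1)$ of the functions $b_u$, $u\in U$, are nonzero. For large $C_0$, the stated function is therefore $\Theta(|x|)$ and convex on all segments avoiding the origin. By continuity it is convex everywhere. It is also even and positively homogeneous. $\square$

The crease of $b_u$ produces large coefficients along a hypersurface of frequencies. Let

$$\Lambda=\{(\zeta,\tau)\in\mathbb Z^m\times\mathbb Z:\lambda\le|\zeta|\le2\lambda,\ |\tau|\le\lambda/8\},$$

so that $|\Lambda|=\Theta(\lambda^d)$ for large $\lambda$.

**Lemma 4.3.** *There are constants $\rho$ and $C_1$ with the following property. Suppose $\kappa\lambda\ge C_1$, and put $h=C_1^{-1}\kappa^{d/2}\lambda^{-d/2-1}$. For every $\xi\in\Lambda$, the set of $u\in[-1,1]^m$ with $|a_{b_u}(\xi)|\ge h$ has volume $\Omega(1/\lambda)$.*

*Proof.* Let $\chi_2=\phi_2*\phi_2$, and let $B$ be the Fourier transform of $b_u(y,t)\chi_2(t)$. The function $(2\pi)^{-m}\widehat{\phi_1}^{\,2}$ is a probability density. So $a_{b_u}(\zeta,\tau)$ is an average of $B(\zeta',\tau)$ over $|\zeta'-\zeta|\le\rho$.

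The Fourier transform of $\beta(v)=\max\{0,1-|v|^2\}$ on $\mathbb R^m$ is a positive multiple of $|z|^{-m/2-1}J_{m/2+1}(|z|)$. The asymptotic formula for Bessel functions (see Stein & Weiss, 1971, Chapter IV, for both facts) gives constants $C'>0$ and $\vartheta$ with

$$\widehat\beta(z)=C'|z|^{-(m+3)/2}\big(\cos(|z|-\vartheta)+O(|z|^{-1/2})\big).$$

This holds for all $z\ne0$, since for $|z|\le1$ it follows from the boundedness of $\widehat\beta$.

Put $R=\kappa|\zeta|$ and $w=\tau+\langle u,\zeta\rangle$. Substituting $y=t(u+\kappa v)$ gives

$$\begin{aligned}B(\zeta,\tau)&=2\kappa^{m+2}\int_0^\infty t^{m+1}\chi_2(t)\widehat\beta(t\kappa\zeta)\cos(tw)\,dt\\&=C'\kappa^{m+2}R^{-(m+3)/2}\big[\Psi(R-w)+\Psi(R+w)+O(R^{-1/2})\big],\end{aligned}\tag{11}$$

where $\Psi(z)=\int_0^\infty t^{(m-1)/2}\chi_2(t)\cos(tz-\vartheta)\,dt$. The error term is integrable because $\int_0^\infty t^{(m-2)/2}|\chi_2(t)|\,dt<\infty$.

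The function $\Psi$ is the Fourier transform of a nonzero integrable function that depends only on $\phi_2$ and $d$. So it is continuous, tends to zero at infinity, and is not identically zero. Choose an interval $[z_0-2\rho_0,z_0+2\rho_0]$ on which it has one sign and is bounded away from zero. If $R-w$ lies in this interval and $R$ is large, then $R+w$ is also large. The bracket in (11) then has that same sign and absolute value $\Omega(1)$.

As a function of $\zeta$, $R-w$ is $(1+\sqrt m)$-Lipschitz. Take $\rho=\min\{1/4,\rho_0/(1+\sqrt m)\}$ and $C_1$ large. Whenever

$$\big|\kappa|\zeta|-\tau-\langle u,\zeta\rangle-z_0\big|\le\rho_0,\tag{12}$$

all the averaged values of $B$ have one sign and magnitude

$$\Omega\big(\kappa^{m+2}(\kappa\lambda)^{-(m+3)/2}\big)=\Omega(\kappa^{d/2}\lambda^{-d/2-1}).$$

Condition (12) defines a slab of points $u$ of width $\Theta(1/\lambda)$. Its central hyperplane is at distance at most $1/4+|z_0|/\lambda\le1/2$ from the origin. Its intersection with $[-1,1]^m$ thus has volume $\Omega(1/\lambda)$. $\square$

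### 4.3. A Lower Bound for a Fixed Norm

Let $k_0\ge6$ be a large constant. For each $k\ge k_0$, take

$$\lambda=2^k,\qquad\kappa=1/\lfloor\lambda^{1/m}/C_1\rfloor.$$

Write $b_{k,u}$, $\Lambda_k$ and $h_k$ for the corresponding objects. Then

$$h_k=\Theta(\lambda^{-d/(2m)-d/2-1})=\Theta(\lambda^{-d/\gamma}).$$

Say that $u$ *serves* $\xi\in\Lambda_k$ if $|a_{b_{k,u}}(\xi)|\ge h_k$. Choose a uniformly random point independently in each cell. By Lemma 4.3, the expected number of chosen points serving a given $\xi$ is $\Omega(\kappa^{-m}/\lambda)=\Omega(1)$. By independence, $\xi$ is served with probability $\Omega(1)$. We may therefore fix a selection $U_k$ that serves $\Omega(\lambda^d)$ frequencies.

Now choose all $\theta_{k,u}$ independently and uniformly in $[0,1]$, and define

$$f(x)=\sum_{k\ge k_0}k^{-2}\Big(C_0|x|+\sum_{u\in U_k}\theta_{k,u}b_{k,u}(x)\Big).$$

By Lemma 4.2, $f$ is a norm and $f(x)=\Theta(|x|)$. If $u\in U_k$ serves $\xi$, conditioning on all coefficients except $\theta_{k,u}$ shows that

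$$\Pr\big[|a_f(\xi)|<k^{-4}h_k\big]\le2k^{-2}.$$

By Markov's inequality, the probability that this happens for more than half of the served frequencies at level $k$ is at most $4k^{-2}$. Since $\sum_{k\ge6}4k^{-2}<1$, some choice of $f$ has the following property. For every $k\ge k_0$, there are $\Omega(2^{kd})$ frequencies with $|a_f(\xi)|\ge k^{-4}h_k$.

Fix this norm, and take a code indexed by the frequencies of one level $k$. For distinct codewords $s,s'$, apply (10) to $s-s'$. Since $\int(1+|c|)^2\omega(c)\,dc<\infty$, some $c$ satisfies

$$|(\sigma_s-\sigma_{s'})(f_c)|=\Omega(k^{-4}h_k)(1+|c|).$$

We have obtained an $\Omega(k^{-4}2^{-kd/\gamma})$-separated family with $\log|\Sigma|=\Omega(2^{kd})$. Given a small $\varepsilon$, choose $k$ with $2^{kd}=\tilde\Omega(\varepsilon^{-\gamma})$ such that the separation exceeds a large constant times $\varepsilon$. Lemma 4.1 completes the proof of Theorem 1.1.

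### 4.4. A Lower Bound for Universal Coresets

Here the bumps can be chosen after the two inputs are known. Let $\mathcal N$ consist of all norms from Lemma 4.2. For a complex measure $\sigma$, a center $c$ and a selection $U$, some $f\in\mathcal N$ satisfies

$$|\sigma(f_c)|\ge\frac18\sum_{u\in U}|\sigma((b_u)_c)|.\tag{13}$$

Indeed, any finite list of complex numbers has a subsum whose modulus is at least a quarter of the sum of their moduli. The corresponding sum of bumps is a difference of two members of $\mathcal N$.

**The exponent $(d-1)/2$.** Use the selection $U=\kappa\mathbb Z^m\cap[-1,1)^m$, and let $n=|U|$. For $u,u'\in U$, the value $b_u(u',1)$ is $\kappa^2$ if $u=u'$ and zero otherwise. For each word $s$ of a code indexed by $U$, place mass $s_u/\sqrt n$ at $(u,1)$. By (13) with $c=0$, these measures are $\Omega(\kappa^2)$-separated. Since $n=\Theta(\kappa^{-m})$, Lemma 4.1 gives the bound $\tilde\Omega(\varepsilon^{-(d-1)/2})$.

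**The exponent $2d/5$.** Let $\lambda$ be large and $\kappa=1/\lfloor\lambda/C_1\rfloor$, so that $h=\Theta(\lambda^{-d-1})$. For $s\in\mathbb R^\Lambda$, define

$$F_s(u,c)=\sigma_s((b_u)_c).$$

We take $L^q$ norms with respect to $du\,\omega(c)\,dc$ on $[-1,1]^m\times\mathbb R^d$. Integrating (10) over $u$ and using Lemma 4.3 gives

$$\|F_s\|_2=\Omega(\lambda^{-d-3/2}|s|).\tag{14}$$

To use (13), we need this estimate in $L^1$, which we get from a fourth moment bound. The function $b_u$ is at most $\kappa^2|x|$ and is supported on a double cone of solid angle $O(\kappa^m)$. Also, $\omega(z+c)\le(1+|c|)^{d+3}(1+|z|)^{-d-3}$. By (9),

$$\sum_\xi\Big|\int(b_u)_c\,\phi_\xi\Big|^2=O\Big(\int b_u(z)^2\omega(z+c)\,dz\Big)=O\big(\lambda^{-d-3}(1+|c|)^{d+3}\big).$$

Choose $s\in\{\pm|\Lambda|^{-1/2}\}^\Lambda$ uniformly. For a sum with independent signs, the fourth absolute moment is at most three times the square of the second. Hence

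$$\mathbb E|F_s(u,c)|^4=O\big(\lambda^{-4d-6}(1+|c|)^{2d+6}\big).$$

Integrating and applying Markov's inequality, at least half of the sign vectors satisfy $\|F_s\|_4=O(\lambda^{-d-3/2})$. Choose a code among them.

For distinct codewords $s,s'$, let $F=F_s-F_{s'}$. By (14) and Hölder's inequality $\|F\|_2^2\le\|F\|_1^{2/3}\|F\|_4^{4/3}$, we have $\|F\|_1=\Omega(\lambda^{-d-3/2})$. So some center $c$ satisfies

$$\int|F(u,c)|\,du=\Omega(\lambda^{-d-3/2})(1+|c|).$$

In each cell, select a point at which $|F(u,c)|$ is at least its average over the cell. For this selection,

$$\sum_{u\in U}|F(u,c)|=\Omega(\kappa^{-m}\lambda^{-d-3/2})(1+|c|)=\Omega(\lambda^{-5/2})(1+|c|).$$

By (13), the measures $\sigma_s$ form an $\Omega(\lambda^{-5/2})$-separated family with $\log|\Sigma|=\Omega(\lambda^d)$. Lemma 4.1 with $\lambda=\Theta(\varepsilon^{-2/5})$ gives the bound $\tilde\Omega(\varepsilon^{-2d/5})$. This completes the proof of Theorem 1.2.

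## 5. Conclusion and Open Problems

We determined, up to logarithmic factors, the worst-case size of median coresets over all norms on $\mathbb R^d$, both when the norm is known in advance and when it is part of the query.

We did not optimize the logarithmic factors or the dependence on $d$, and we did not study running time. A near-linear time construction from an evaluation oracle for the norm would be of interest.

The norm in Section 4.3 is random and has perturbations at infinitely many scales. We do not know whether an explicit norm, such as one with a semialgebraic unit ball, attains the exponent $\gamma$ when $d\ge3$. More generally, which exponents can individual norms have?
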